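# Random clusters and low-order estimators are universal: minimax rates for every hereditary outcome model on random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichhorn, Khan, Ugander and Yu showed that a low-order outcome model and a clustered design can be combined to reduce the variance of a network experiment. We ask how much an outcome model can help once the design and the estimator are both optimized, and whether the design has to depend on the model. We consider all convex outcome models that are closed under merging and fixing treatments, on random networks with $n$ units and degree $d\le\sqrt n$. Our three results hold up to powers of $\log n$. First, we determine the minimax risk for the total treatment effect in every such model. It depends only on how well the model's dose–response curves are approximated by low-order polynomials near their endpoints. For example, it is $\min(\beta^2,d)\,d/n$ under $\beta$-order interactions, and $d/n$ under summable interactions of any order. Second, a single randomized clustering and a single estimator, chosen without knowledge of the model, are optimal for all models that are symmetric between treatment and control. Third, without this symmetry no design is optimal for all models.

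## 1 Introduction

Under network interference, few units can be observed with a fully treated neighborhood while others are observed with a fully untreated one. Estimating the total treatment effect is therefore hard. An experimenter can respond by correlating the treatments of nearby units, or by assuming an outcome model under which partially treated neighborhoods are informative.

Eichhorn et al. (2024) do both. They analyze a pseudoinverse estimator for $\beta$-order outcomes under graph cluster randomization. If clusters have at most $N$ units, neighborhoods meet at most $C$ clusters, and clusters are treated with probability $p$, their variance bound has order
$$\frac{CNd}{n}\min\{p^{-C},(C/p)^\beta\}.$$
Since $CN$ is at least the largest degree, this bound never falls below order $d^2/n$. They close by proposing other outcome models, such as interactions that decay with their order, or low order in a different basis.

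Their work leaves three general questions open. Which outcome models make the effect easier to estimate, and by how much? Does each new model call for a new design and a new estimator? Must the model be chosen before the experiment is run? We answer these questions on random networks, which have no good clustering.

### 1.1 Summary of Results

We call a convex class of bounded outcome functions *hereditary* if it is closed under tying treatments together and under fixing treatments (Assumption 1). The *dose–response curve* of an outcome function is its mean when neighbors are treated independently with probability $t$.

A model has two *resolutions*, $\rho_0$ and $\rho_1$. Roughly, $\rho_0$ is the largest $\rho$ for which all of its curves are within $\sqrt{d/(n\rho)}$ of polynomials of degree $O(\log n)$ on $[0,\rho]$. The resolution $\rho_1$ is defined in the same way on $[1-\rho,1]$.

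Let $R(\mathcal F)$ be the minimax mean squared error over all designs and estimators. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide powers of $\log n$ that do not depend on the model. *Typical* networks are defined by deterministic conditions in Section 2.3. With high probability they include Erdős–Rényi graphs, as well as block models and graphon models whose edge probabilities are comparable.

**Theorem 1.** *Fix a typical network with $\log^2 n\le d\le\sqrt n$.*

*(a) For every hereditary model $\mathcal F$,*
$$R(\mathcal F)\approx\frac{d}{n\max(\rho_0,\rho_1)}.$$

*(b) There are one randomized cluster design and one estimator such that, for every hereditary model and all outcomes following it, with probability at least $0.95$,*
$$(\widehat{\mathrm{TTE}}-\mathrm{TTE})^2\lesssim\frac{d}{n\min(\rho_0,\rho_1)}.$$
*When $\rho_0=\rho_1$, no design and estimator tailored to $\mathcal F$ has a better rate at this confidence level.*

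*(c) There are two hereditary models, each with $R(\mathcal F)\approx d/n$, such that every design has worst-case mean squared error $\gtrsim d^2/n$ in one of them, whichever estimator is used.*

The resolutions agree whenever the model is unchanged by swapping treatment and control. For these models, optimizing the design jointly with the model gains only logarithmic factors. Part (c) shows that it can gain a factor of $d$ for other models.

**Rates for particular models.** Corollary 2 gives the following rates. The first, capped at 1, holds for all $d\le n/2$.

| Bounded outcomes with | $R(\mathcal F)$, up to logarithms |
|---|---|
| $\beta$-order interactions | $\min(\beta^2,d)\,d/n$ |
| no further assumption, or monotonicity | $d^2/n$ |
| Fourier coefficients decaying with exponent $s$ | $\min\{(d/n)^{2s/(2s+1)},\,d^2/n\}$ |
| absolutely summable interactions of any order | $d/n$ |

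The cost of the interaction order is thus quadratic rather than exponential, and the low-order assumption helps until $\beta$ reaches $\sqrt d$.

**Scope.** Our upper bound holds on every network, in terms of two explicit graph parameters. The matching lower bound requires expansion. The powers of $\log n$ are large, so the results are informative when $d$ grows faster than any power of $\log n$.

### 1.2 Related Work

**Outcome models.** Cortez et al. (2022) introduced the low-order model and extrapolated its dose–response curve across the stages of a rollout. Cortez-Rodriguez et al. (2023) gave upper and lower bounds for a single Bernoulli experiment, and Eichhorn et al. (2024) extended their estimator to general designs. Peng et al. (2025) combine clustering with a Taylor correction for smooth outcomes. Li and Wager (2022) study Bernoulli experiments on graphon networks. Each of these works fixes a model in advance.

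**Designs.** Our cluster design is the 1-hop-max design of Ugander and Yin (2023), which randomizes the clusters of Ugander et al. (2013). Our contribution is the way it is analyzed. The conflict graph design of Kandiros et al. (2024) attains $O(d^2/n)$ with no outcome model. Like them, we let the weights depend on the internal randomness of the design. Thiyageswaran et al. (2026) optimize the dependence among treatments for a fixed estimator.

**Minimax theory.** Kandiros, Harshaw and Sävje (2026) study the risk over all designs and estimators under arbitrary neighborhood interference. On our networks, their general lower and upper bounds for the total effect have orders $d/n$ and $d^2/n$. Karwa and Airoldi (2026) allow general exposure mappings and obtain the rate $d/n$ under restricted growth. Our one-sided design, like their lit-ball design, treats a union of neighborhoods. Neither framework relates outcomes at different exposures, as low-order and decay assumptions do.

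**Borrowed tools.** Adding noise in order to extrapolate it away is the SIMEX idea of Cook and Stefanski (1994). Our selection rule is that of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997). Belloni et al. (2022) use a related rule to select an interference radius. Applying Markov's inequality to a symmetrized Boolean function follows Nisan and Szegedy (1994), and classes closed under merging variables were studied by Pippenger (2002). Our lower bound is a two-point argument in the style of Donoho and Liu (1991).

## 2 Set-up and Notation

The network on $[n]$ is known, and $\mathcal N_i\ni i$ is the in-neighborhood of unit $i$. All in-degrees and out-degrees, counting self-loops, are at most $d$, where $\log^2n\le d\le n/2$. The outcome $Y_i(\mathbf z)$ is a deterministic function of $\mathbf z_{\mathcal N_i}$. We write $\bar z_i$ for the treated fraction of $\mathcal N_i$.

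Throughout, $n$ is sufficiently large and $K=\lceil3\log_2n\rceil$. The letters $c,C$ denote positive constants that depend at most on the constants in Section 2.3.

Let $\operatorname{dist}_q(g;I)$ be the uniform distance on an interval $I$ from a continuous function $g$ to the polynomials of degree at most $q$. We use three classical facts (DeVore and Lorentz, 1993).

- *Duality.* The distance $\operatorname{dist}_q(g;I)$ is the maximum of $\int g\,d\psi$ over signed measures $\psi$ on $I$ that have total variation at most 1 and annihilate these polynomials. In particular, the distance of an average is at most the average distance.
- *Markov's inequality.* On an interval of length $b$, a polynomial of degree at most $q$ satisfies $\|P'\|_\infty\le2q^2\|P\|_\infty/b$.
- *Taylor's theorem.* If $|g^{(K+1)}|\le(2D)^{K+1}$ on $I$ and $|I|\le1/D$, then
$$\operatorname{dist}_K(g;I)\le 2^{K+1}/(K+1)!\le n^{-2}.\tag{1}$$

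### 2.1 Hereditary Outcome Models

**Assumption 1 (Hereditary model).** The model $\mathcal F$ is a convex set of functions $\{0,1\}^d\to[-1,1]$. It contains every nondecreasing $[-1,1]$-valued function of $x_1$ alone. If $f\in\mathcal F$ and each argument of $f$ is replaced by one of $0,1,x_1,\dots,x_d$, the resulting function is in $\mathcal F$.

Outcomes *follow* $\mathcal F$ if $Y_i(\mathbf z)=f_i(\mathbf z_{\mathcal N_i})$ for some $f_1,\dots,f_n\in\mathcal F$, with unused arguments set to zero. We write $\mathcal F_i$ for the convex set of outcome functions that this allows for unit $i$.

Merging arguments is what a clustering does to an outcome function. The reduction from units to clusters in Eichhorn et al. (2024) rests on the closure of the $\beta$-order model under this operation.

Let $\mu_f(t)=\mathbb Ef(x)$, where the $x_j$ are independent $\mathrm{Bern}(t)$ variables. For $0<\rho\le1$, define
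$$h_0(\rho)=\sup_{f\in\mathcal F}\operatorname{dist}_K(\mu_f;[0,\rho]),\qquad h_1(\rho)=\sup_{f\in\mathcal F}\operatorname{dist}_K(\mu_f;[1-\rho,1]),\qquad\sigma(\rho)=\sqrt{\frac d{n\rho}}.$$
The resolution $\rho_w$ is the largest $\rho\in\{1,\frac12,\frac14,\dots\}$ with $h_w(\rho)\le\sigma(\rho)$. Since $|\mu_f^{(\ell)}|\le(2d)^\ell$, (1) gives $h_w(1/d)\le n^{-2}$. Hence $\rho_w>1/(2d)$.

### 2.2 Total Treatment Effect

The estimand is $\mathrm{TTE}=\frac1n\sum_i(Y_i(\mathbf 1)-Y_i(\mathbf 0))$. A design draws one assignment $\mathbf z$, possibly with auxiliary randomness. An estimator may use all of this randomness and the $n$ observed outcomes. We set
$$R(\mathcal F)=\inf_{\text{design, estimator}}\ \sup_{Y\text{ following }\mathcal F}\mathbb E(\widehat{\mathrm{TTE}}-\mathrm{TTE})^2.$$

### 2.3 Networks

A network has *overlap* at most $r\in\mathbb N$ if each $\mathcal N_i$ can be ordered so that every set $\mathcal N_i\cap\mathcal N_k$ is a union of at most $r$ intervals. This holds whenever distinct units share at most $r$ neighbors.

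It has *congestion* at most $\Gamma$ if, for every choice of one neighbor $j(i)\in\mathcal N_i$ per unit,
$$\sum_k\#\{i:j(i)\in\mathcal N_k\}^2\le\Gamma nd^2.\tag{2}$$

Write $\mathcal N(U)=\bigcup_{i\in U}\mathcal N_i$. For $c_0\in(0,1]$, the network is *$c_0$-mixing* if all $|\mathcal N_i|\ge c_0d$, and any disjoint sets $U_0,U_1$ of a common size $m\in[n\log n/(c_0d^2),\,n/d]$ satisfy
$$|\mathcal N(U_0)\cap\mathcal N(U_1)|\ge c_0m^2d^2/n.\tag{3}$$

A network is *typical* if it is $c_0$-mixing, with $r\le C_0(\log n+d^2/n)$ and $\Gamma\le C_0\log n$.

**Lemma 1.** *Fix $a>0$. Add self-loops to a directed or undirected graph whose edges are independent, with probabilities in $[ad/n,\,d/(2n)]$. With probability $1-o(1)$, the resulting network has degrees at most $d$ and is typical, with $c_0,C_0$ depending only on $a$.*

The proof is in Appendix A.

### 2.4 Experimental Designs

Both of our designs are built from *points* $x=(k,\omega)\in\mathbb X=[n]\times\Omega$. Here $k=k(x)$ is the *center*, and $\omega$ is a mark from a probability space $\Omega$. A point determines a time, a coin in $\{0,1\}$, and a subset of $\mathcal N_k$ that it claims.

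A finite multiset $\eta$ of points defines an assignment. Each unit receives the coin of the earliest point claiming it, ties go to treatment, and unclaimed units receive control. Let $y_i(\eta)$ be the resulting outcome of unit $i$. We write $\Pi_\nu$ for a Poisson process with intensity $\nu$.

Fix a scale $\rho\in(0,1]$ and a degree $q\ge1$, and put $M=4q^2$.

**The cluster design.** Each unit $k$ receives arrivals at rate $1/d$ on $[0,\infty)$. Each arrival tosses a fair coin and claims $\mathcal N_k$. Given the arrival times, this is Bernoulli$(1/2)$ cluster randomization. The design has no tuning parameter.

For the analysis at scale $\rho$, let $\Pi$ consist of the arrivals up to time $\rho$. Mark each with its coin $w$ and its rescaled time $T=\text{time}/\rho$, which is uniform on $[0,1]$. Put $\bar\rho=\rho$.

**The one-sided design.** Put $\bar\rho=\rho/M$. A *run at level $t$* places an independent Poisson$(t\bar\rho/d)$ number of points at each unit. All coins equal 1. Each point independently takes one of two types, with equal probability.

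- A *seed* at $k$ claims all of $\mathcal N_k$.
- A *probe* at $k$ draws $T$ uniformly from $[1,M]$ and simulates an independent run at level $T-1$. It claims those members of $\mathcal N_k$ that the simulated run treats.

The mark records the type, $T$, and the whole simulation. The design is a run $\Pi$ at level 1. To decide whether $j$ is treated, one explores only points with $j\in\mathcal N_k$. The probes among these form a branching process with mean offspring at most $M\bar\rho/2\le1/2$, so the recursion terminates almost surely.

In both designs $\Pi=\Pi_\lambda$, where $\lambda$ gives each center mass $\bar\rho/d$ and the law of the mark does not depend on the center. For every $x\in\Pi$, the observed outcome of unit $k(x)$ equals $y_{k(x)}(\Pi)$.

## 3 The Estimator

The variable $T$ measures how contaminated a center's neighborhood is, and $T=0$ corresponds to a pure exposure. We apply the pseudoinverse construction to powers of this one variable.

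For $T$ uniform on an interval $I$ and $\mathbf m(t)=(1,t,\dots,t^q)^\top$, let
$$\kappa_I(t)=\big\langle\mathbb E[\mathbf m(T)\mathbf m(T)^\top]^{-1}\mathbf m(0),\ \mathbf m(t)\big\rangle.$$
Then $\mathbb E[\kappa_I(T)P(T)]=P(0)$ for every polynomial $P$ of degree at most $q$. Our estimator is
$$\widehat{\mathrm{TTE}}_\rho=\frac{d}{n\bar\rho}\sum_{x\in\Pi}W(x)\,Y_{k(x)}(\mathbf z).$$
In the cluster design, $W=2(2w-1)\kappa_{[0,1]}(T)$. In the one-sided design, $W=2$ for a seed and $W=-2\kappa_{[1,M]}(T)$ for a probe.

These weights have small second moments. Markov's inequality gives $\max_{[0,1]}|P|\le\max_{[1/M,1]}|P|+\frac12\max_{[0,1]}|P|$, and so
$$|P(0)|\le2\max_{[1/M,1]}|P|.\tag{4}$$
Expanding in Legendre polynomials gives $\max_I|P|\le(q+1)(\mathbb EP(T)^2)^{1/2}$. Thus evaluation at zero has $L^2$ norm at most $2(q+1)$ for both intervals. Therefore
$$(\mathbb E\kappa_I(T)^2)^{1/2}\le4q,\qquad\|W\|_{L^2(\Omega)}\le8q.\tag{5}$$

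## 4 Bias

For a unit $i$, the *block* of a point is $B_i(x)=\mathcal N_i\cap\mathcal N_{k(x)}$. The *load* of a finite measure $\nu$ on $\mathbb X$ is
$$\operatorname{load}_i(\nu)=\max_{j\in\mathcal N_i}\nu\{x:j\in B_i(x)\}.$$
The bound on out-degrees gives $\operatorname{load}_i(\lambda)\le\bar\rho$. The following condition controls both bias and variance.

**Condition $\mathrm P(\rho,q,H)$.** For every $i$, every finite $\eta$, and every $\nu$ with $\operatorname{load}_i(\nu)\le\rho$,
$$\operatorname{dist}_q\big(t\mapsto\mathbb E\,y_i(\eta+\Pi_{t\nu});\,[0,1]\big)\le H.$$

These curves need not be dose–response curves, because blocks overlap. The next lemma shows that heredity controls them anyway.

**Lemma 2.** *Let $h=\max(h_0(\rho),h_1(\rho))$ for the cluster design, and $h=h_0(\rho)$ for the one-sided design. If the outcomes follow $\mathcal F$, then $\mathrm P(\rho,q,H)$ holds with $q=48r^2K^3$ and $H=36rKh+n^{-2}$.*

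*Proof.* Discard points with empty blocks. Generate $\Pi_{t\nu}$ by drawing candidates from $\Pi_{\nu/\rho}$ and keeping each with probability $t\rho$. The number of candidate blocks containing a given $j\in\mathcal N_i$ is Poisson with mean at most 1. So, except with probability $d/K!\le n^{-2}$, every $j$ lies in at most $K$ blocks. By duality, it suffices to bound the distance by $36rKh$ conditionally on such a set of candidates.

*Coloring.* If two blocks meet, one contains a left endpoint of an interval of the other. Each block has at most $r$ left endpoints, so any $m$ blocks include at most $mr(K-1)$ intersecting pairs. Greedy coloring therefore separates intersecting blocks using $2rK$ colors (compare Gyárfás, 1985). Splitting by coin gives $\chi=4rK$ colors, each consisting of candidates with disjoint blocks and a common coin.

*One color.* Let $\Phi(p_1,\dots,p_\chi)$ be the expected outcome when candidates of color $a$ are kept with probability $p_a$. Fix which candidates of all other colors are kept.

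Keeping a point either leaves $z_j$ unchanged or sets it to that point's coin. If color $a$ has coin 1, then each $z_j$ with $j\in\mathcal N_i$ is therefore a constant or the indicator that one particular candidate is kept. By Assumption 1, the conditional mean of the outcome is $\mu_f(p_a)$ for some $f\in\mathcal F$. If the coin is 0, it is $\mu_f(1-p_a)$. Averaging shows that, in each variable separately, $\Phi$ is within $h$ of a polynomial of degree $K$ on $[0,\rho]$.

*All colors.* Let $F_m$ be the average of the first $m$ partial sums of the Chebyshev expansion on $[0,\rho]$. This Fejér operator has uniform norm 1. Put $\ell=2\chi K$ and
$$V=\frac{(K+\ell)F_{K+\ell}-KF_K}{\ell}.$$
Then $V$ fixes polynomials of degree $K$, has norm at most $1+1/\chi$, and returns polynomials of degree at most $3\chi K$.

Let $V_a$ apply $V$ in the variable $p_a$. The previous step gives $\|\Phi-V_a\Phi\|_\infty\le3h$ on $[0,\rho]^\chi$. Telescoping,
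$$\|\Phi-V_1\cdots V_\chi\Phi\|_\infty\le\sum_{a=1}^\chi(1+1/\chi)^{a-1}\,3h\le9\chi h=36rKh.$$
On the diagonal $p_1=\dots=p_\chi=t\rho$, the approximant has degree at most $3\chi^2K=q$. $\square$

**Theorem 2.** *Under $\mathrm P(\rho,q,H)$, both designs satisfy $|\mathbb E\,\widehat{\mathrm{TTE}}_\rho-\mathrm{TTE}|\le10qH$.*

*Proof.* We use the Mecke formula (Last and Penrose, 2018, Chapter 4),
$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb EF(x,\Pi+\delta_x)\,\lambda(dx).$$

In the cluster design, a point $(i,t,w)$ claims all of $\mathcal N_i$, so later points do not affect unit $i$. Stretching earlier times by $1/t$ gives
$$g_{i,w}(t):=\mathbb Ey_i(\Pi+\delta_{(i,t,w)})=\mathbb Ey_i(\delta_{(i,1,w)}+\Pi_{t\lambda}).$$
This curve is within $H$ of a polynomial of degree $q$, and $g_{i,w}(0)=Y_i(w\mathbf 1)$. By Mecke, the estimator has mean
$$\frac1n\sum_i\mathbb E\big[\kappa_{[0,1]}(T)(g_{i,1}(T)-g_{i,0}(T))\big].$$
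By (5), each of the two arms contributes bias at most $(1+4q)H$.

In the one-sided design, a seed at $i$ reveals $Y_i(\mathbf 1)$. For a probe at $i$, the treated part of $\mathcal N_i$ comes from independent runs at levels $1$ and $T-1$. Together these form a run at level $T$. The mean is thus
$$\frac1n\sum_i\big(Y_i(\mathbf 1)-\mathbb E[\kappa_{[1,M]}(T)g_i(T)]\big),\qquad g_i(t)=\mathbb Ey_i(\Pi_{t\lambda}).$$
Here $g_i(0)=Y_i(\mathbf 0)$. Since $\operatorname{load}_i(M\lambda)\le\rho$, we have $\operatorname{dist}_q(g_i;[0,M])\le H$. The bias is at most $(1+4q)H$. $\square$

## 5 Variance

One point can affect up to $d^2$ outcomes, so counting dependent pairs is too crude for our purposes. Instead we show that Condition P limits how sensitive an outcome can be to other points.

**Theorem 3.** *Under $\mathrm P(\rho,q,H)$ with $H\ge2^{-q}$, both designs satisfy*
$$\operatorname{sd}(\widehat{\mathrm{TTE}}_\rho)\le Cq^4\big(H+\sqrt{1+\Gamma}\,\sigma(\bar\rho)\big).$$

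Condition P always holds with $H=1$, so we may assume $H\le1$. In this section $\|\cdot\|$ is the $L^2(\lambda)$ norm. We write
$$D_xF(\eta)=F(\eta+\delta_x)-F(\eta),\qquad y_i^s(\eta)=\mathbb Ey_i(\eta+\Pi_{s\lambda}).$$

**Lemma 3.** *Under the hypotheses of Theorem 3, fix $i$, $\eta$ and $s\in[1/M,1]$. Let $\Delta(x)=D_xy_i^s(\eta)$ and $L=20q^2/\bar\rho$. There are numbers $a_j\ge0$ for $j\in\mathcal N_i$, and a function $v\ge0$, such that*
$$|\Delta(x)|\le v(x)+\sum_{j\in B_i(x)}a_j,\qquad\sum_ja_j\le L,\qquad\|v\|\le48q^3H.$$
*In particular, $\|\Delta\|\le Cq^3$.*

*Proof.* First let $v\ge0$ be any bounded function with $\|v\|>0$ and $\operatorname{load}_i(v\lambda)\le\bar\rho$. Put $g(t)=\mathbb Ey_i(\eta+\Pi_{(s+tv)\lambda})$. Averaging Condition P over $\Pi_{s\lambda}$ gives a polynomial $P$ of degree at most $q$ with $|g-P|\le H$ on $[0,1]$. In particular, $|P|\le2$ there.

The likelihood ratio of $\Pi_{(s+tv)\lambda}$ with respect to $\Pi_{s\lambda}$ is
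$$\ell_t=e^{-t\int v\,d\lambda}\prod_{x\in\Pi_{s\lambda}}\big(1+tv(x)/s\big).$$
For every complex $t$, we have $\mathbb E|\ell_t|^2=\exp(|t|^2\|v\|^2/s)$. So $g$ extends to an entire function with $|g|\le2$ on the disc of radius $t_0=\sqrt s/\|v\|$. By Cauchy's estimates, its Taylor polynomial $Q$ of degree $q$ satisfies $|g-Q|\le2\cdot2^{-q}\le2H$ on $[0,t_0/2]$.

Mecke's formula gives $Q'(0)=g'(0)=\int v\Delta\,d\lambda$. Apply Markov's inequality to $P$ on $[0,1]$, and to $Q-P$ on $[0,\min(1,t_0/2)]$. This yields
$$\Big|\int v\Delta\,d\lambda\Big|\le4q^2+6q^2H(1+2/t_0)\le10q^2+24q^3H\|v\|.$$
Split $v$ according to the sign of $\Delta$ and rescale. For every bounded $v\ge0$ we obtain
$$\int v|\Delta|\,d\lambda\le L\operatorname{load}_i(v\lambda)+48q^3H\|v\|.\tag{6}$$
If the load is zero, then $v\Delta=0$ almost everywhere and (6) is trivial.

Now choose $a\ge0$ with $\sum_ja_j\le L$ to minimize $\|v\|^2$, where
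$$v(x)=\Big(|\Delta(x)|-\sum_{j\in B_i(x)}a_j\Big)_+.$$
The partial derivative in $a_j$ is $-2m_j$, where $m_j=\int_{\{x:\,j\in B_i(x)\}}v\,d\lambda$. First-order optimality gives $\sum_ja_jm_j=L\max_jm_j=L\operatorname{load}_i(v\lambda)$. By (6),
$$\|v\|^2=\int v|\Delta|\,d\lambda-\sum_ja_jm_j\le48q^3H\|v\|.$$
This proves the decomposition.

Finally, $|\Delta|\le v+\min(2,\sum_{j\in B_i(x)}a_j)$. The squared norm of the last term is at most $2L\bar\rho=40q^2$, so $\|\Delta\|\le Cq^3$. $\square$

*Proof of Theorem 3.* Write $\sigma=\sigma(\bar\rho)$, so that $\sigma^2\lambda$ is a probability measure.

*Smoothing.* By (4) and the Hahn–Banach theorem, there is a signed measure $\pi$ on $[1/M,1]$, of total variation at most 2, with $\int P\,d\pi=P(0)$ for all $P$ of degree at most $q$. Condition P then gives
$$\Big|y_i(\eta)-\int y_i^s(\eta)\,\pi(ds)\Big|\le3H\qquad\text{for all }i,\eta.$$
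Let $X_s=\sigma^2\sum_{x\in\Pi}W(x)y^s_{k(x)}(\Pi)$. The estimator differs from $\int X_s\,\pi(ds)$ by at most $3H\sigma^2\sum_{x\in\Pi}|W(x)|$. By (5), this has root mean square at most $24qH(1+\sigma)\le24q(H+\sigma)$. It remains to bound $\operatorname{sd}(X_s)$ for $s\in[1/M,1]$.

*Sampling error.* Put $\Psi_x(\eta)=\sigma^2W(x)y^s_{k(x)}(\eta+\delta_x)$ and $Z=\int\Psi_x(\Pi)\,\lambda(dx)$. Expanding the square and applying Mecke's formula to each sum gives
$$\mathbb E(X_s-Z)^2=\mathbb E\int\Psi_x^2\,\lambda(dx)+\mathbb E\iint(D_{x'}\Psi_x)(D_x\Psi_{x'})\,\lambda(dx)\lambda(dx').$$
By Cauchy–Schwarz, the double integral is at most $\iint(D_{x'}\Psi_x)^2$. Lemma 3 and (5) now give
$$\mathbb E(X_s-Z)^2\le\sigma^2\|W\|_{L^2(\Omega)}^2(1+Cq^6)\le Cq^8\sigma^2.$$

*Shared contamination.* The Poisson Poincaré inequality states that $\operatorname{var}Z\le\mathbb E\int(D_xZ)^2\lambda(dx)$ (Last and Penrose, 2018, Chapter 18). Here
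$$D_xZ=\int_\Omega W(\omega)\,\frac1n\sum_iD_xy_i^s(\Pi+\delta_{(i,\omega)})\,d\omega.$$
Fix $\Pi$ and $\omega$, and apply Lemma 3 to each summand to obtain $v_i$ and $a_{ij}$. Each vector $(a_{ij}/L)_j$ is dominated by a probability distribution on $\mathcal N_i$. Draw $j(i)$ from that distribution and apply Jensen's inequality to (2). This gives
$$\sum_k\Big(\sum_i\sum_{j\in\mathcal N_i\cap\mathcal N_k}a_{ij}\Big)^2\le L^2\Gamma nd^2.$$
The average over $i$ therefore has $L^2(\lambda)$ norm at most
$$48q^3H+\frac1n\sqrt{\frac{\bar\rho}d\,L^2\Gamma nd^2}=48q^3H+20q^2\sqrt\Gamma\,\sigma.$$
Integrating over $\omega$ by Minkowski's inequality costs a factor of at most $8q$. Adding the three contributions proves the theorem. $\square$

Lemma 2, Theorems 2 and 3, and the inequality $\sigma(\bar\rho)\le2q\sigma(\rho)$ give our upper bound.

**Corollary 1.** *On any network, take $q=48r^2K^3$ and $\Lambda=Cq^5\sqrt{1+\Gamma}$. For outcomes following a hereditary model, with $h$ as in Lemma 2,*
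$$\big(\mathbb E(\widehat{\mathrm{TTE}}_\rho-\mathrm{TTE})^2\big)^{1/2}\le\Lambda\,(h+\sigma(\rho)).$$
*On typical networks with $d\le\sqrt n$, we have $\Lambda=O(\log^{26}n)$.*

## 6 Lower Bounds

A model that is far from polynomial might have other structure that allows extrapolation from distant doses. The next lemma rules this out. Such a model always contains two outcome functions that differ at the endpoint and nearly agree away from it.

**Lemma 4.** *For $\rho\le1/2$, there is a function $\varphi$ on $[0,1]$ with*
$$|\varphi(0)|=\|\varphi\|_\infty\ge h_0(\rho)/2,\qquad|\varphi(t)|\le n^{-3}\ \text{ for }t\ge22\rho,$$
*such that $\mathbf z\mapsto\varphi(\bar z_i)$ lies in $\mathcal F_i-\mathcal F_i$ for every $i$.*

*Proof.* By duality, choose $f\in\mathcal F$ and a signed measure $\psi$ on $[0,\rho]$ with $\int\mu_f\,d\psi\ge h_0(\rho)/2$. Here $\psi$ has total variation at most 1 and annihilates polynomials of degree at most $K$. Let $b$ be a sum of $K$ independent uniform variables on $[0,1/(2K)]$, and set
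$$\varphi_0(t)=\int\mathbb E\,\mu_f(a+bt)\,\psi(da).$$
Then $\varphi_0(0)\ge h_0(\rho)/2$.

For $t>0$, the $K$th derivative of $a\mapsto\mathbb E\mu_f(a+bt)$ is $(2K/t)^K$ times a $K$th finite difference of $\mu_f$. It is therefore bounded by $(4K/t)^K$. Taylor's theorem on $[0,\rho]$ gives
$$|\varphi_0(t)|\le\frac{(4K\rho/t)^K}{K!}\le(4e\rho/t)^K\le n^{-3}\qquad\text{for }t\ge22\rho.$$
Let $t_*$ maximize $|\varphi_0|$ and put $\varphi(t)=\varphi_0(t_*+(1-t_*)t)$. Since $t_*+(1-t_*)t\ge t$, both displayed properties hold.

The function $\varphi$ is a signed mixture, of total variation at most 1, of functions $\mu_f(a'+b't)$ with $a',b'\ge0$ and $a'+b'\le1$. Replace each argument of $f$ independently: by 1 with probability $a'$, by the treatment of a uniformly random member of $\mathcal N_i$ with probability $b'$, and by 0 otherwise. The average of the resulting functions is $\mu_f(a'+b'\bar z_i)$, so this function lies in $\mathcal F_i$. Since $\mathcal F_i$ is convex and contains 0, it contains the positive and negative parts of the mixture. $\square$

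**Theorem 4.** *Fix a $c_0$-mixing network and any design. Call an error $\varepsilon$* unavoidable *in $\mathcal F$ if, for every estimator, some outcomes following $\mathcal F$ give $\Pr(|\widehat{\mathrm{TTE}}-\mathrm{TTE}|\ge\varepsilon)\ge1/12$.*

*(i) The error $c\sqrt{d/n}$ is unavoidable in every hereditary model.*

*(ii) For each $\rho\in[1/d,1/2]$ there is a $w\in\{0,1\}$, not depending on the model, such that the error $c\min(h_w(\rho),\sigma(\rho))/\sqrt{\log n}$ is unavoidable in every hereditary model.*

*Proof.* Part (i) is proved in Appendix A. For (ii), let
$$m=\Big\lceil\frac n{c_0d}\Big(44\rho+\frac{\log n}d\Big)\Big\rceil\le1+\frac{C\log n}{\sigma(\rho)^2}.$$
If $m>n/d$, then $\sigma(\rho)/\sqrt{\log n}\le C\sqrt{d/n}$ and (i) suffices. So assume $m\le n/d$, which implies $44\rho\le1$.

*Every design observes one endpoint poorly.* Suppose an assignment has a set $U_0$ of $m$ units with $\bar z_i<22\rho$, and a set $U_1$ of $m$ units with $\bar z_i>1-22\rho$. Each member of $\mathcal N(U_0)\cap\mathcal N(U_1)$ is a treated neighbor of $U_0$ or an untreated neighbor of $U_1$. There are fewer than $44\rho md$ of these, which contradicts (3).

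Hence, for some $w$, with probability at least $1/2$ fewer than $m$ units have $|\bar z_i-w|<22\rho$. Call this event $\mathcal E$. Swapping treatment and control preserves convexity and closure under substitution, which with the constants are all that the rest of the argument uses. So take $w=0$. By (i), we may also assume $h_0(\rho)\ge n^{-1/2}$.

*Two alternatives.* Let $\gamma=\min\{h_0(\rho)/2,\,1/(4\sqrt m)\}$. By Lemma 4, there are $f_i^\pm\in\mathcal F_i$ with
$$f_i^+-f_i^-=\gamma\,\varphi(\bar z_i)/|\varphi(0)|.$$
Draw independent constants $\xi_i$ with density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and set $Y_i^\pm=(f_i^\pm+\xi_i)/2\in\mathcal F_i$. The two values of the TTE do not depend on $\xi$. They differ by at least $(\gamma-n^{-3})/2\ge\gamma/4$.

Shifting $\sqrt p$ by $\theta$ changes it by at most $|\theta|\,\|(\sqrt p)'\|_2=\pi|\theta|/2$ in $L^2$. Squared Hellinger distance is subadditive over independent coordinates. Given any assignment in $\mathcal E$, the two laws of the outcomes therefore have total variation distance at most
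$$\tfrac\pi2\,(m\gamma^2+n^{-5})^{1/2}\le\tfrac12.$$
The laws of the full data have distance at most $3/4$. So under one alternative, the error is at least $\gamma/8$ with probability at least $1/8$. The same is then true for some fixed $\xi$. The bound on $m$, together with $h_0\le1$, completes the proof. $\square$

## 7 Model Selection and Optimal Rates

### 7.1 A Known Model

*Proof of Theorem 1(a).* Let $\rho^*=\max(\rho_0,\rho_1)$. If $\rho^*=\rho_0$, use the one-sided design at scale $\rho^*$. Otherwise use the same design with treatment and control swapped. Corollary 1 bounds the mean squared error by $4\Lambda^2\sigma(\rho^*)^2$.

If $\rho^*\ge1/2$, the lower bound is Theorem 4(i). Otherwise $\rho=2\rho^*$ lies in $[1/d,1/2]$, and both $h_0(\rho)$ and $h_1(\rho)$ exceed $\sigma(\rho)$. Theorem 4(ii) then applies. $\square$

### 7.2 An Unknown Model

One realization of the cluster design supports the estimators at all scales. The scale can therefore be selected after the experiment.

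*Proof of Theorem 1(b).* For each of the at most $K$ dyadic scales $\rho\in(1/(2d),1]$, form the interval
$$I_\rho=\widehat{\mathrm{TTE}}_\rho\pm2\Lambda\sqrt{20K}\,\sigma(\rho).$$
Let $\hat\rho$ be the largest scale for which $\bigcap_{\rho\le\hat\rho}I_\rho$ is nonempty, and report the midpoint of this intersection. Nothing here depends on $\mathcal F$.

Put $\rho_*=\min(\rho_0,\rho_1)$. For $\rho\le\rho_*$, Corollary 1 bounds the root mean squared error by $2\Lambda\sigma(\rho)$. By Chebyshev's inequality, all of these intervals contain the TTE with probability at least $0.95$. On that event $\hat\rho\ge\rho_*$, so the estimate and the TTE both lie in $I_{\rho_*}$. This proves the bound.

When $\rho_0=\rho_1$, optimality follows from the lower bound in Section 7.1, which holds with probability at least $1/12>0.05$. $\square$

### 7.3 Examples and the Role of Symmetry

Write an outcome function in the monomial and Fourier bases as
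$$f(x)=\sum_Sc_S\prod_{j\in S}x_j=\sum_S\hat f(S)\prod_{j\in S}(1-2x_j).$$
A substitution maps each basis function to zero or, up to sign, to a basis function of no higher degree. It also preserves monotonicity. So each class below, intersected with $\{|f|\le1\}$, is hereditary.

**Corollary 2.** *On typical networks with $d\le\sqrt n$, the following hold.*

1. *If $c_S=0$ for $|S|>\beta$, where $\beta\ge1$, then $R\approx\min\{1,\min(\beta^2,d)\,d/n\}$. This holds for all $d\le n/2$.*
2. *If $f$ is unrestricted, or only nondecreasing, then $R\approx d^2/n$.*
3. *If $\sum_S|\hat f(S)|\max(1,|S|)^s\le1$, where $s>0$, then $R\approx\min\{(d/n)^{2s/(2s+1)},d^2/n\}$.*
4. *If $\sum_S|c_S|\le3$, then $R\approx d/n$.*

The proof is in Appendix A. The models in 1–3 have $\rho_0=\rho_1$, so the procedure of Section 7.2 attains all of their rates at once when $d\le\sqrt n$. Model 4 contains the same-sign outcomes considered by Eichhorn et al. (2024). Up to scaling, it is the coefficient bound of Cortez-Rodriguez et al. (2023) with no limit on the order.

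The lower bounds use one consequence of Markov's inequality. If $|\mu|\le1$, $|\mu(0)-\mu(\epsilon)|\ge1/2$ and $32K^2\epsilon\le1$, then
$$\operatorname{dist}_K(\mu;[0,32K^2\epsilon])\ge1/8.\tag{7}$$
Indeed, a closer polynomial would be bounded by 2, so it would vary by at most $1/8$ on $[0,\epsilon]$.

*Proof of Theorem 1(c).* Take model 4 and its image under swapping treatment and control. The image is hereditary too, since model 4 contains every $[-1,1]$-valued function of one coordinate. Both models have $R\approx d/n$.

Let $\rho=32K^2/d$. If $\rho>1/2$, then $d\lesssim1$ and Theorem 4(i) suffices. Otherwise, the first model contains $x_1\cdots x_d$, whose curve is $t^d$, so (7) gives $h_1(\rho)\ge1/8$. Likewise, the second model has $h_0(\rho)\ge1/8$. Whichever $w$ Theorem 4(ii) selects, one of the two models has risk $\gtrsim d^2/n$. $\square$

## 8 Conclusion

On sparse random networks, the value of a hereditary outcome model is determined by low-order approximation of its dose–response curves. No other feature of the model improves the rate by more than logarithmic factors. For models symmetric in the two arms, a random clustering followed by pseudoinverse weighting attains that rate without knowing the model.

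We have not determined the rate for general hereditary models when $d\gg\sqrt n$, or on networks with large overlap or congestion. Reducing the logarithmic factors would also be needed before the bounds could guide an experiment of realistic size.

## References

- Belloni, A., Fang, F., and Volfovsky, A. (2022). Neighborhood adaptive estimators for causal inference under network interference. arXiv:2212.03683.
- Cook, J. R., and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89.
- Cortez, M., Eichhorn, M., and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.
- Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low order interactions under unit randomized design. *J. Causal Inference* 11.
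- DeVore, R. A., and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Donoho, D. L., and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Eichhorn, M., Khan, S., Ugander, J., and Yu, C. L. (2024). Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979.
- Goldenshluger, A., and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6.
- Gyárfás, A. (1985). On the chromatic number of multiple interval graphs and overlap graphs. *Discrete Math.* 55.
- Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Kandiros, V., Pipis, C., Daskalakis, C., and Harshaw, C. (2024). The conflict graph design. arXiv:2411.10908.
- Karwa, V., and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
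- Last, G., and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.
- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Li, S., and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.* 50.
- Nisan, N., and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.
- Peng, T., Ye, N., and Zheng, A. (2025). Differences-in-neighbors for network interference in experiments. arXiv:2503.02271.
- Pippenger, N. (2002). Galois theory for minors of finite functions. *Discrete Math.* 254.
- Thiyageswaran, V., Kokot, A., Brennan, J., Meila, M., Yu, C. L., and Fazel, M. (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
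- Ugander, J., Karrer, B., Backstrom, L., and Kleinberg, J. (2013). Graph cluster randomization: network exposure to multiple universes. *KDD*.
- Ugander, J., and Yin, H. (2023). Randomized graph cluster randomization. *J. Causal Inference* 11.

## A Omitted Proofs

### Proof of Lemma 1

By Chernoff and union bounds, with probability $1-o(1)$ all degrees lie in $[ad/2,d]$, and distinct units share at most $C(\log n+d^2/n)$ neighbors. This bounds the overlap.

For congestion, let $A_{kj}=\mathbb I(j\in\mathcal N_k)$. The matrix $A-\mathbb EA$ is a sum of independent centered matrices of norm at most 1, with variance parameter at most $d$. The matrix Bernstein inequality (Tropp, 2012) gives $\|A-\mathbb EA\|\le C\sqrt{d\log n}$ with probability $1-o(1)$.

For any choice $j(\cdot)$, the vector $b_j=\#\{i:j(i)=j\}$ has $\|b\|_1=n$ and $\|b\|_2^2\le nd$. Hence
$$\|Ab\|_2\le C\sqrt{d\log n}\,\sqrt{nd}+\sqrt{nd}+d\sqrt n.$$
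This is (2) with $\Gamma\le C\log n$.

For mixing, fix $U_0,U_1$ of size $m\le n/d$. At least $n/2$ units lie outside both sets. Each of these independently belongs to $\mathcal N(U_0)\cap\mathcal N(U_1)$ with probability at least $(amd/(2n))^2$. By Chernoff's bound, the intersection has size below $a^2m^2d^2/(16n)$ with probability at most $\exp(-a^2m^2d^2/(64n))$.

Take $c_0=a^2/256$. For $m\ge n\log n/(c_0d^2)$, this probability is at most $n^{-4m}$. A union bound over the at most $n^{2m}$ pairs of sets, and over $m$, proves (3). $\square$

### Proof of Theorem 4(i)

A sample of $\lceil n/d\rceil$ independent uniform units meets each $\mathcal N_i$ with probability at least $1-e^{-c_0}\ge c_0/2$. So some set $J$ with $|J|\le2n/d$ meets at least $c_0n/2$ neighborhoods. For each such $i$, choose $j(i)\in J\cap\mathcal N_i$. Let $b_j=\#\{i:j(i)=j\}$.

Draw $\xi_{j,0}\in\{-1,0\}$ and $\xi_{j,1}\in\{0,1\}$ uniformly and independently. Set $Y_i(\mathbf z)=\xi_{j(i),z_{j(i)}}$ for these units, and $Y_i=0$ for the rest. These outcomes follow every hereditary model.

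The data reveal only one of $\xi_{j,0}$ and $\xi_{j,1}$. Given the data, the TTE is therefore a known constant plus $S=\frac1{2n}\sum_jb_j\epsilon_j$, where the $\epsilon_j$ are independent random signs. Cauchy–Schwarz gives $\mathbb ES^2\ge c_0^2d/(32n)$.

Since $\mathbb ES^4\le3(\mathbb ES^2)^2$, the Paley–Zygmund inequality gives $\Pr(S^2\ge\mathbb ES^2/4)\ge3/16$. By the symmetry of $S$, any estimate errs by at least $(\mathbb ES^2)^{1/2}/2$ with probability at least $3/32>1/12$. This also holds for some fixed $\xi$. $\square$

### Proof of Corollary 2

We first record a lower bound. Suppose that, for each endpoint, the model contains a function $\alpha f$ with $|f|\le1$, where $\mu_f$ changes by at least $1/2$ between that endpoint and the point at distance $\epsilon\ge1/(2d)$. Then (7) and Theorem 4(ii) give
$$R\gtrsim\min\{\alpha^2,\ d/(n\epsilon)\}.\tag{8}$$
If $32K^2\epsilon>1/2$, the same bound follows from Theorem 4(i). In the other direction, when $d\le\sqrt n$, Corollary 1 at $\rho=1/d$ gives $R\lesssim d^2/n$ for every model. The zero estimator gives $R\le4$.

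*Model 1.* We verify Condition P without using the overlap. Condition on the candidates as in the proof of Lemma 2. Each $z_j$ depends on at most $K$ of the indicators that candidates are kept. The expected outcome is therefore a polynomial of degree at most $\beta K$ in the keeping probability, bounded by 1 on $[0,1]$.

By repeated use of Markov's inequality, (1) applies with $D=(\beta K)^2$. So $\mathrm P((\beta K)^{-2},K,2n^{-2})$ holds. Theorems 2 and 3 give $R\lesssim\beta^2d/n$ for all $d\le n/2$.

For the lower bound, let $b=\min(\beta,\lfloor\sqrt d\rfloor)$ and $f(x)=T_b(1-2\bar x)$. Here $T_b$ is the Chebyshev polynomial and $\bar x$ is the mean of the coordinates. Since $T_b'(1)=b^2$ and $|T_b''|\le b^4/3$ on $[-1,1]$,
$$f(x)\le1-2b^2\bar x+\tfrac23b^4\bar x^2.$$
At dose $\epsilon=b^{-2}$ we have $\mathbb E\bar x=\epsilon$ and $\mathbb E\bar x^2\le2\epsilon^2$. Thus $\mu_f(\epsilon)\le1/3$, while $\mu_f(0)=1$. The other endpoint is symmetric, so (8) applies with $\alpha=1$.

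*Model 2.* Apply (8) to the OR and AND of all $d$ coordinates, with $\epsilon=1/d$ and $\alpha=1$.

*Model 3.* A Fourier basis function of degree $\ell$ has curve $(1-2t)^\ell$. Those with $\ell\le1/\rho$ are covered by (1), and the others have total coefficient at most $\rho^s$. Hence $h_w(\rho)\le\rho^s+n^{-2}$. Apply Corollary 1 with $\rho=(d/n)^{1/(2s+1)}$.

For the lower bound, take a basis function of degree $\ell=\min\{d,\lfloor(n/d)^{1/(2s+1)}\rfloor\}$. With $\alpha=\ell^{-s}$ and $\epsilon=1/(2\ell)$, (8) gives $R\gtrsim\ell d/n$, which is the stated rate.

*Model 4.* Here $\mu_f(t)=\sum_Sc_St^{|S|}$, so $h_0(1/2)\le3\cdot2^{-K}$. Therefore $\rho_0\ge1/2$, and Theorem 1(a) gives $R\approx d/n$. $\square$
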